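# The Inherent Strength of Universal Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the universal factor model of Chen and Feng (2025), a factor that is weak for the mean or for one quantile can still be estimated if it is strong at other quantiles. We determine when a factor is weak for every method. Let $\mu_1,\mu_2,\ldots$ be the eigenvalues of the Gram matrix of its loading functions in the Sobolev space $H^1$. When $N\asymp T$ and the densities are Lipschitz, the minimax squared error has order $1/(1+\kappa)$, where $\kappa=\sum_l\min(\mu_l,\mu_l^2)$. One estimator attains this rate adaptively, with no logarithmic loss, for several factors of unequal strength. Some factors are estimable although their strength tends to zero at the mean and at every quantile. Others are not, although their Fisher information grows polynomially. A polynomial-time version of the estimator is minimax over Hölder classes, and a low-degree bound indicates that the full rate is not attainable in polynomial time.

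## 1 Introduction

Most theory for large factor models assumes that the factors are strong. What counts as strong depends on the estimator. Principal component analysis (PCA) needs large loadings on the mean of the outcome. Quantile factor analysis (Chen, Dolado and Gonzalo, 2021) needs large loadings at a chosen quantile.

Chen and Feng (2025) point out that a factor failing these conditions need not be *inherently* weak. Their universal factor model (UFM) is
$$Y_{it}=\lambda_i'(U_{it})f_t,\qquad U_{it}\sim\text{Unif}[0,1],\quad i\le N,\ t\le T,$$
with $\lambda_i'(\cdot)f_t$ increasing. Let $\Lambda(\tau)$ be the $N\times r$ loading matrix. They estimate the factors at the $\sqrt N$-rate when the eigenvalues of $\int_{\mathcal U}\Lambda'(\tau)\Lambda(\tau)d\tau$ have order $N$, for a compact $\mathcal U\subset(0,1)$. This condition is again tied to an estimator. It leaves open which factors are weak for all estimators.

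For illustration, let $\Phi$ be the standard normal distribution function and consider
$$Y_{it}=\Phi^{-1}(U_{it})+g_i(U_{it})x_t. \tag{1.1}$$
There are two natural measures of the strength of $x_t$. One is $\sum_i\int g_i^2$, which records how far the factor moves the quantiles. The other is its Fisher information, which has the order of $\sum_i\|g_i\|_{H^1}^2$. Neither gives the answer. The first misses factors that change the density while barely moving any quantile. The second ignores the cost of learning $N$ unknown functions.

This paper shows that the right measure is
$$\kappa=\sum_l\min(\mu_l,\mu_l^2),\qquad \mu_l\text{ the eigenvalues of }\big(\langle g_i,g_j\rangle_{H^1}\big)_{i,j\le N}.$$
We construct an estimator with squared error $O_p(1/(1+\kappa))$ in the general UFM (Theorem 3.1). We then show that no estimator does better, even if all other factors and their loadings are known (Theorem 4.1). The lower bound holds separately for each admissible value of the operator $\sum_i g_i\otimes g_i$. In this minimax sense,
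$$\text{a factor can be estimated consistently if and only if }\ \sum_{i,j}\langle g_i,g_j\rangle_{H^1}^2\to\infty. \tag{1.2}$$

There are three further results.

1. The order-$N$ condition of Chen and Feng can be replaced by divergence at any speed. The corresponding rate is attained in polynomial time (Corollary 3.1).
2. Suppose the loadings have $s\ge2$ derivatives and the Fisher information is $N^\alpha$. Uniform consistency is possible exactly when $\alpha>1/(4s-3)$. The rate available with known loadings is attainable exactly when $\alpha\ge1/(2s-1)$ (Theorem 5.1).
3. Some factors with $\kappa\asymp N^\alpha$, $0<\alpha<1/5$, are estimable but invisible to all low-degree statistics (Theorem 5.2).

The upper bound rests on two observations. First, the bias of a one-step corrected quantile function, measured in $H^1$, is bounded by the $L^2$ error of the pilot. A pilot that misses a factor entirely can therefore still linearize the model accurately enough to reveal it. Second, a grid of about $\sqrt N$ quantile levels loses only a bounded amount of strength. It is also small enough that searching over all weight matrices on it does not affect the rate.

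For mean factors, weak loadings are well understood; see Onatski (2012), Cai and Zhang (2018), Zhu (2019), Bai and Ng (2023) and Fan, Yan and Zheng (2024). Loadings that are constant in $\tau$ give a single eigenvalue $\mu_1$, and our rate reduces to the familiar one. For quantile factors, Liu (2026) obtains minimax rates under dependence, assuming pervasive factors. Perry et al. (2018) and Montanari, Ruan and Yan (2018) show that Fisher information governs additive spiked models with one common noise density.

The closest precursors of $\kappa$ are in Hong et al. (2023) and Baharav et al. (2025). They study optimally weighted PCA for a fixed number of linear data matrices and find a threshold involving the sum of squared signal eigenvalues. Here the model is nonlinear, the number of such matrices grows, and the directions that define them are unknown. Our lower bound also covers every estimator.

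Section 2 sets up the model and defines $\kappa$. Section 3 presents the estimator, and Section 4 gives the lower bound. Section 5 treats smoothness and computation. Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

Fix $\mathcal U=[\underline\tau,\bar\tau]\subset(0,1)$. Factors and loadings are nonrandom and may change with $N$. Let $Q_{it}$ and $p_{it}$ be the quantile function and the density of $Y_{it}$. Let $F$ be the $T\times r$ factor matrix, and let $C_0\geq 1$ be a known constant.

**Assumption 1.** The $Y_{it}$ are independent, and $Q_{it}(\tau)=\lambda_i'(\tau)f_t$ for $\tau\in\mathcal U$. Moreover, $r\le C_0$ and $C_0^{-1}\le N/T\le C_0$.

**Assumption 2.** Each $p_{it}$ is bounded by $C_0$ and is $C_0$-Lipschitz on $\mathbb R$. On $\mathcal U$, $|Q_{it}|\le C_0$ and $p_{it}(Q_{it})\ge C_0^{-1}$.

**Assumption 3.** $|f_t|\le C_0$ for all $t$. The dates are divided into known blocks $\mathcal T_1,\mathcal T_2,\mathcal T_3$ whose factor matrices satisfy $F_b'F_b/T\succeq C_0^{-1}\mathrm{Id}$.

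No moments, eigenvalue gaps or factor strengths are assumed. If the factors are bounded and $F'F/T$ is uniformly positive definite, a random partition satisfies Assumption 3 with probability tending to one.

A dot denotes a derivative in $\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $k$-th singular value is $\sigma_k$, taken to be zero beyond the dimension. The norm $\|g\|_{C^{1,1}}$ is the largest of the sup norms of $g,\dot g,\ddot g$. Unless stated otherwise, constants $c,C>0$ depend only on $C_0$ and $\mathcal U$, and $O_p$ statements are uniform over the models satisfying Assumptions 1–3.

Since $\dot Q_{it}=1/p_{it}(Q_{it})$, we have on $\mathcal U$
$$|Q_{it}(\underline\tau)|\le C_0,\qquad C_0^{-1}\le\dot Q_{it}\le C_0,\qquad|\ddot Q_{it}|\le C_0^4. \tag{2.1}$$
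Since $\lambda_i=(F'F)^{-1}\sum_tf_tQ_{it}$, it follows that $\|\lambda_i'v\|_{C^{1,1}}\le C$ for unit vectors $v$.

Our loss is the part of the factors that an estimate $\hat F$ leaves unexplained:
$$\ell(\hat F,F)=\min_H\frac1T\|F-\hat FH\|_F^2.$$
A sequence $\rho_N$ is the *minimax rate* over a class if some estimator has $\ell=O_p(\rho_N)$ uniformly over it and none has $\ell=o_p(\rho_N)$ uniformly.

### 2.1 A Measure of the Strength of Factors

Let $\mathbb H=H^1(\mathcal U)$, with inner product $\langle g,h\rangle=g(\underline\tau)h(\underline\tau)+\int_{\mathcal U}\dot g\dot h$. For $v\in\mathbb R^r$, define the operator
$$K_v=\sum_{i=1}^N(\lambda_i'v)\otimes(\lambda_i'v),\qquad(g\otimes g)h=\langle g,h\rangle g.$$
Its nonzero eigenvalues are those of the Gram matrix of the functions $\lambda_i'v$. For a positive semidefinite operator $K$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, put
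$$\kappa(K)=\sum_l\min(\mu_l,\mu_l^2).$$
The *inherent strength* of the $k$-th factor is
$$\kappa_k=\max_{\dim S=k}\ \min_{v\in S,\,|v|=1}\kappa(K_v),$$
with $\kappa_k=0$ for $k>r$. Note that $\min(\|K\|_F,\|K\|_F^2)\le\kappa(K)\le\|K\|_F^2$. Hence $\kappa(K)\to\infty$ is the condition in (1.2).

We also need a version with a fixed basis. Let $\mathbb H_j\subset\mathbb H$ consist of the functions that are linear on each of $2^j$ equal cells. Let $\Pi_0$ project onto $\mathbb H_0$, and let $\Pi_j$ project onto $\mathbb H_j\ominus\mathbb H_{j-1}$. Their ranks are $d_0=2$ and $d_j=2^{j-1}$. Put
$$I_j=\operatorname{tr}(\Pi_jK),\qquad\kappa^{\rm dy}(K)=\sum_{j\ge0}\min(I_j,I_j^2/d_j).$$
Define the *dyadic strength* $\kappa^{\rm dy}_k$ from $\kappa^{\rm dy}$ in the same way as $\kappa_k$.

### 2.2 Comparison with Existing Measures

Suppose the loadings of a UFM are known, and each $Y_{it}$ is censored at its true $\underline\tau$- and $\bar\tau$-quantiles. Moving $f_t$ in direction $v$ changes the distribution function at $Q_{it}(\tau)$ at rate $-h_i(\tau)$, where $h_i=\lambda_i'v/\dot Q_{it}$. The Fisher information $\mathcal I_t$ for $f_t$ is therefore given by
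$$v'\mathcal I_tv=\sum_i\Big\{\int_{\mathcal U}\dot h_i^2+\frac{h_i(\underline\tau)^2}{\underline\tau}+\frac{h_i(\bar\tau)^2}{1-\bar\tau}\Big\}.$$

**Lemma 2.1.** Under Assumptions 1–3, for every unit vector $v$ and every $t$,
$$\sup_{\tau\in\mathcal U}|\Lambda(\tau)v|^2\le C\{1+\kappa^{\rm dy}(K_v)\},\qquad\tfrac14\kappa^{\rm dy}(K_v)\le\kappa(K_v)\le\operatorname{tr}K_v\asymp v'\mathcal I_tv.$$

So inherent strength lies between the strength at the best quantile and the Fisher information. The condition of Chen and Feng implies $\kappa_r\asymp N$. Both gaps can be polynomial in $N$.

**Example 2.1.** Divide $\mathcal U$ into $n\le\sqrt N$ equal cells. Let $\varphi_l$ be a fixed smooth bump of height one, rescaled to have support inside cell $l$. In (1.1), take $g_i=cn^{-2}\sum_l\epsilon_{il}\varphi_l$, with signs $\epsilon_{il}$. The factor then moves probability mass locally. Its strength at the mean and at every quantile is $O(N/n^4)$, and its Fisher information has order $N/n^2$.

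If the signs are drawn independently, there are $n$ eigenvalues of order $N/n^3$, so $\kappa\asymp\min(N/n^2,N^2/n^5)$. At $n=N^{1/3}$, the mean and quantile strengths all tend to zero, yet the factor can be estimated with squared error $O_p(N^{-1/3})$. At $n=N^{2/5}$, the Fisher information has order $N^{1/5}$, yet no estimator is uniformly consistent.

If instead $\epsilon_{il}=\epsilon_i\eta_l$, the units share one shape, and $\kappa\asymp N/n^2$. Estimability thus depends on how similar the loading functions are across units.

## 3 The Estimator

Let $M=2^J$ satisfy $\sqrt N/2<M\le\sqrt N$. Let $\underline\tau=\tau_0<\cdots<\tau_M=\bar\tau$ be equally spaced, and define
$$Dg=\Big(g(\tau_0),\ \Big\{\frac{g(\tau_m)-g(\tau_{m-1})}{\sqrt{\tau_m-\tau_{m-1}}}\Big\}_{m=1}^M\Big)\in\mathbb R^{M+1}.$$
For $g\in\mathbb H$, these are orthonormal coordinates of its projection onto $\mathbb H_J$. We use them to identify $\mathbb H_J$ with $\mathbb R^{M+1}$.

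### 3.1 Linearize the Model

Carry out the following steps separately in each block $\mathcal T_b$.

1. Assign each entry $(i,t)$ to fold 1 or 2 by an independent fair coin.
2. For each fold $a$ and level $\tau_m$, let $\hat L^a(\tau_m)$ minimize
$$\sum_{(i,t)\text{ outside fold }a}\rho_{\tau_m}(Y_{it}-L_{it})+12(\sqrt N+\sqrt T)\|L\|_*$$
over $N\times|\mathcal T_b|$ matrices with $|L_{it}|\le C_0$. Here $\rho_\tau$ is the check function.
3. For $(i,t)$ in fold $a$, fit a curve $\hat Q_{it}$ to $\{\hat L^a_{it}(\tau_m)\}_m$ by least squares. Use the $C^1$ quadratic splines with knots $\tau_m$ that satisfy (2.1).
4. Form the pseudo-outcome
$$Z_{it}(\tau)=\hat Q_{it}(\tau)+\dot{\hat Q}_{it}(\tau)\big(\tau-1\{Y_{it}\le\hat Q_{it}(\tau)\}\big).$$

Let $\mathbf Z_b$ be the $N(M+1)\times|\mathcal T_b|$ matrix whose column $t$ stacks the vectors $DZ_{it}$. The subscript $-b$ refers to the other two blocks together.

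Step 2 is nuclear norm penalized quantile regression, as in Feng (2024). Step 4 is the recentered influence function of Firpo, Fortin and Lemieux (2009), cross-fitted as in Chernozhukov et al. (2018). An infeasible counterpart appears in Remark 4.7 of Chen and Feng (2025). The next lemma is what makes it possible to take differences across quantile levels.

**Lemma 3.1.** Let $\hat Q_{it}$ be any nonrandom function satisfying (2.1). Under Assumption 2,
$$\|\mathbb EZ_{it}-Q_{it}\|_{\mathbb H}\le C\|\hat Q_{it}-Q_{it}\|_2.$$

### 3.2 Choose the Weights

For an $(M+1)\times(M+1)$ matrix $W$, let $\bar W$ be block diagonal with $N$ copies of $W$. Fix a block $b$ and an integer $k\ge1$. For a $|\mathcal T_b|\times k$ matrix $V$, define
$$X(W,V)=\frac1T\mathbf Z_{-b}'\bar W\mathbf Z_bV,\qquad\hat\kappa_k=\max_{W\in\mathcal W,\,V\in\mathcal V}\Big\{\frac{\sigma_k(X(W,V))}{\sqrt T}-\|W\|_F^2\Big\}. \tag{3.1}$$
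Let $\hat F^{(b)}$ be $\sqrt T$ times the $k$ left singular vectors of the maximizing $X$. It estimates $k$ factors on the dates outside $\mathcal T_b$. Block $b$ supplies instruments, in the spirit of Anatolyev and Mikusheva (2022). We consider two choices of $(\mathcal W,\mathcal V)$.

*Full version.* $\mathcal W$ contains all symmetric $W$ with $0\preceq W\preceq\mathrm{Id}$. $\mathcal V$ contains all $V$ whose rows have norm at most one.

*Spectral version.* Let $\mathcal L$ be the list of matrices $\sum_{j\le J}w_j\Pi_j$ with
$$w_j=\min\Big\{1,\Big(\frac{2^ln_j}{(J+1)d_j}\Big)^{1/2}\Big\}.$$
Here $l\le J+1$ and the $n_j$ are nonnegative integers, with $\sum_jn_j\le2(J+1)$. Take $\mathcal W=\{\theta W:0\le\theta\le1,\ W\in\mathcal L\}$ and $\mathcal V=\{V:\|V\|\le\sqrt T\}$. The list has at most $(J+2)8^{J+1}=O(N^{3/2}\log N)$ members. For each member, one singular value decomposition gives the best $V$ and $\theta$. This version runs in polynomial time.

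To cover all dates, take $k=r$. Regress $\hat F^{(3)}$ on $\hat F^{(1)}$ over their common dates $\mathcal T_2$, obtaining coefficients $\hat H$. Set $\hat F=\hat F^{(3)}$ on $\mathcal T_1\cup\mathcal T_2$ and $\hat F=\hat F^{(1)}\hat H$ on $\mathcal T_3$.

### 3.3 Rate of Convergence

Let $P_A$ denote the projection onto the columns of $A$.

**Theorem 3.1.** Under Assumptions 1–3, the full version satisfies the following for each fixed $k$ and $b$.

(i) *Strength:* $(1+\hat\kappa_k)/(1+\kappa_k)$ and its reciprocal are $O_p(1)$.

(ii) *The $k$ strongest factors:* $\|(\mathrm{Id}-P_{F_{-b}})P_{\hat F^{(b)}}\|^2=O_p\big(1/(1+\kappa_k)\big)$.

(iii) *All factors:* $\ell(\hat F,F)=O_p\big(1/(1+\kappa_r)\big)$.

The spectral version satisfies the same statements with $\kappa_k^{\rm dy}$ in place of $\kappa_k$.

The bounds do not depend on ratios between strengths. Part (ii) holds even when the remaining factors are too weak to estimate. Combining part (iii) with Lemma 2.1 gives the following.

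**Corollary 3.1.** Suppose that for every unit vector $v$ there is a $\tau\in\mathcal U$ with $|\Lambda(\tau)v|^2\ge a_N$. Then the spectral version has $\ell(\hat F,F)=O_p(1/a_N)$.

The case $a_N\asymp N$ recovers the factor-space rate of Chen and Feng, without a nonconvex optimization.

*Remark 3.1.* Let $\hat r=\min\{k:\hat\kappa_{k+1}\le c_N\}$. By part (i), $\Pr(\hat r=r)\to1$ whenever $c_N\to\infty$ and $c_N=o(\kappa_r)$.

## 4 The Lower Bound

Assumption 2 bounds the interquantile ranges below, so $\kappa_1\asymp N$ always. A weak factor is therefore an addition to a model that already has factors. We fix an arbitrary such *base model* and ask how well one further factor, with operator $K$, can be estimated.

The operator must be compatible with Assumption 2. Write $K=\sum_{l\le n}\phi_l\otimes\phi_l$, with the $\phi_l$ orthogonal in $\mathbb H$. Let $c_0$ be a small constant, fixed in Appendix D. Call $K$ *admissible* if $n\le\sqrt N$ and, for independent random signs $\epsilon_l$,
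$$\Pr\Big(\Big\|N^{-1/2}\sum_l\epsilon_l\phi_l\Big\|_{C^{1,1}}>c_0\Big)\le N^{-2}.$$
This holds if $\sum_l(|\phi_l|+|\dot\phi_l|+|\ddot\phi_l|)\le c_0\sqrt N$ pointwise, which allows strengths up to order $N$. Up to a negligible truncation, it also holds for every smooth, polynomially weak factor.

**Lemma 4.1.** Let $g_1,\ldots,g_N$ be uniformly bounded in the Hölder space $C^s(\mathcal U)$ for some $s>2$. Let $\bar K=\sum_ig_i\otimes g_i$, and suppose $\kappa(\bar K)\le N^{1-\varepsilon}$ for some $\varepsilon>0$. Let $K$ retain the $\lfloor\sqrt N\rfloor$ largest eigenvalues of $\bar K$. Then $K$ is admissible for large $N$, and $\kappa(K)=\kappa(\bar K)+O(1)$.

Take a base model with $r-1\ge1$ factors that satisfies Assumptions 1–3. Let $\kappa^0$ be its smallest inherent strength. Let $\mathcal P(K)$ consist of the models that add one factor to it, satisfy Assumptions 1–3 with a constant $C_1$, and obey
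$$\tfrac12K\preceq K^{\rm new}\preceq2K,\qquad\kappa_r\ge c_1\min\{\kappa^0,\kappa(K)\}.$$
Here $K^{\rm new}$ is the operator of the added factor. The second restriction keeps that factor from being confounded with the base. It makes the class smaller and so strengthens the lower bound.

**Theorem 4.1.** There are constants $c_1,C_1$ with the following property. For each $\eta>0$ there is $c_\eta>0$ such that, for all large $N$, every base model and every admissible $K$,
$$\inf_{\hat F}\ \sup_{\mathcal P(K)}\ \Pr\Big(\ell(\hat F,F)\ge\frac{c_\eta}{1+\kappa(K)}\Big)\ge1-\eta.$$
The infimum is over all $T\times r$ estimators, which may depend on $K$ and on the base model.

Theorems 3.1 and 4.1 together give the main conclusion.

**Corollary 4.1.** Let $K$ be admissible, with $\kappa(K)=O(\kappa^0)$. The minimax rate over $\mathcal P(K)$ is $1/(1+\kappa(K))$. In particular, a uniformly consistent estimator exists if and only if $\|K\|_F\to\infty$.

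The condition on $\kappa^0$ is automatic when the base factors are strong in the sense of Chen and Feng.

*Remark 4.1.* The operator $K_v$ carries the same information as the kernel $v'\Lambda'(\tau)\Lambda(\tau')v$. It plays the role that $\Lambda'\Lambda$ plays for mean factors. As in that theory, further structure such as sparse loadings can allow faster rates on subclasses. So can signal at quantile levels outside $\mathcal U$.

## 5 Smoothness and Computation

### 5.1 How Much Fisher Information Is Needed

Fix $s\ge2$ and a large $C_0$, and take three blocks of nearly equal size. Let $\mathcal H(s,I)$ contain the models, with any known $r\le C_0$, that satisfy Assumptions 1–3 and
$$\|\lambda_i'v\|_{C^s}\le C_0,\qquad\operatorname{tr}K_v\ge I\qquad\text{for all }i\text{ and all unit }v.$$
Constants in this subsection may depend on $s$.

**Theorem 5.1.** For $1\le I\le cN$, the minimax rate over $\mathcal H(s,I)$ is
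$$\min\Big\{1,\ \frac1I+\frac{(N/I)^{1/(2s-2)}}{I^2}\Big\}.$$
The spectral version attains it without knowledge of $s$ or $I$.

Setting $I=N^\alpha$ gives the thresholds $1/(4s-3)$ and $1/(2s-1)$ stated in the Introduction. They parallel the classical rates for detecting and for estimating a function of smoothness $s-1$ (Ingster and Suslina, 2003).

### 5.2 The Cost of Polynomial Time

Since $\kappa(K)\le\operatorname{tr}K$, the case $s=2$ shows that the spectral version is consistent whenever $\kappa_r\gg N^{1/5}$. Below that level, the search in the full version appears necessary. Say that a statistic has *degree* $d$ if it is a sum of square-integrable functions, each depending on at most $d$ observations.

**Theorem 5.2.** Fix $0<\alpha<1/5$. There are a one-factor model $\mathbb P_0$ and a mixture $\mathbb P_1$ of two-factor models with the following properties.

(i) $\mathbb P_0$ satisfies Assumptions 1–3. With probability tending to one, so does the model drawn under $\mathbb P_1$, and it has $\kappa_2\asymp N^\alpha$.

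(ii) Every statistic $S$ of degree $d_N=o(N^{(1-5\alpha)/2})$ satisfies $|\mathbb E_1S-\mathbb E_0S|\le o(1)\sqrt{\operatorname{Var}_0S}$.

The full version's $\hat\kappa_2$ separates these hypotheses consistently. Bounds like (ii) are standard evidence against polynomial-time tests (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022). They are not a proof of computational hardness.

## 6 Conclusion

The minimax accuracy with which a universal factor can be estimated is determined by one number, $\kappa$. It depends on the slopes of the loading functions and on their similarity across units. A single estimator attains the rate $1/(1+\kappa)$ and also estimates the order of $\kappa$.

Like those of Chen and Feng, these results assume independent observations given the factors, and $N\asymp T$. They concern rates. Exact constants and limit distributions are not derived here.

## Appendix A: Variational Formulas and Proof of Lemma 2.1

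Call a finite-rank operator $W$ on $\mathbb H$ a *weight* if $0\preceq W\preceq\mathrm{Id}$. Call it *dyadic* if $W=\sum_jw_j\Pi_j$. The function $\psi(\mu)=\max_{0\le w\le1}(w\mu-w^2)$ is increasing and 1-Lipschitz. It lies between $\frac14\min(\mu,\mu^2)$ and $\min(\mu,\mu^2)$. Working in an eigenbasis of $K$ for the first formula, we get
$$\begin{aligned}\sup_{\text{weights}}\{\operatorname{tr}(WK)-\|W\|_F^2\}&=\sum_l\psi(\mu_l)\in[\tfrac14\kappa(K),\kappa(K)],\\ \sup_{\text{dyadic weights}}\{\operatorname{tr}(WK)-\|W\|_F^2\}&=\sum_jd_j\psi(I_j/d_j)\in[\tfrac14\kappa^{\rm dy}(K),\kappa^{\rm dy}(K)].\end{aligned}\tag{A.1}$$
Also $\kappa(aK)\le a^2\kappa(K)$ for $a\ge1$, and likewise for $\kappa^{\rm dy}$. Since the loadings have Lipschitz derivatives, for unit $v$,
$$\sum_{j>j_0}\operatorname{tr}(\Pi_jK_v)\le CN4^{-j_0}. \tag{A.2}$$

**Proof of Lemma 2.1.** Evaluation at $\tau$ is represented in $\mathbb H$ by $k_\tau(u)=1+\min(u,\tau)-\underline\tau$. Its derivative is constant on all but one cell at each level, so $\|\Pi_jk_\tau\|_{\mathbb H}^2\le C2^{-j}$. Write $a=\kappa^{\rm dy}(K_v)$. Then $I_j\le a+\sqrt{ad_j}$, and
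$$|\Lambda(\tau)v|=\|K_v^{1/2}k_\tau\|_{\mathbb H}\le C\sum_j2^{-j/2}\sqrt{I_j}\le C(a^{1/2}+a^{1/4}).$$
The inequality $\kappa^{\rm dy}\le4\kappa$ follows from (A.1), and $\kappa(K)\le\operatorname{tr}K$ is immediate. Finally, the $i$-th summand of $v'\mathcal I_tv$ is equivalent to $\|h_i\|_{\mathbb H}^2$. By (2.1), multiplication by $\dot Q_{it}$ and by its reciprocal are bounded on $\mathbb H$. ∎

Let $A_W$ be the symmetric $r\times r$ matrix defined by $v'A_Wv=\operatorname{tr}(WK_v)$.

**Lemma A.1.** Let $k\le r$.

(i) Some weight satisfies $\sigma_k(A_W)-\|W\|_F^2\ge\kappa_k/(4k^2)$.

(ii) In the full version, some $W\in\mathcal W$ satisfies $\sigma_k(A_W)-\|W\|_F^2\ge c\kappa_k-C$. The same holds in the spectral version with $\kappa_k^{\rm dy}$.

*Proof.* Let $\mathcal C$ be a compact convex set of weights containing zero. Put $s(K)=\max_{W\in\mathcal C}\{\operatorname{tr}(WK)-\|W\|_F^2\}$. Fix a $k$-dimensional subspace $S$, and let $v$ range over its unit sphere.

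A mixture $K_\pi=\int K_v\,d\pi(v)$ depends only on $\int vv'd\pi$. That matrix has an eigenvalue of at least $1/k$, so $K_\pi\succeq K_v/k$ for some $v$. The Courant–Fischer formula and the minimax theorem give
$$\max_{W\in\mathcal C}\{\sigma_k(A_W)-\|W\|_F^2\}\ge\min_\pi s(K_\pi)\ge\min_vs(K_v/k)\ge k^{-2}\min_vs(K_v).$$
The last step replaces $W$ by $W/k$.

For (i), let $\mathcal C$ be all weights on the span of the loading functions, and use (A.1).

For the full version, take all weights on $\mathbb H_J$. Compressing $K_v$ to $\mathbb H_J$ increases no eigenvalue, and by (A.2) it lowers their sum by at most $C$. Since $\psi$ is 1-Lipschitz, $s(K_v)\ge\kappa(K_v)/4-C$.

For dyadic weights on $\mathbb H_J$, (A.1) and (A.2) likewise give $s(K_v)\ge\kappa^{\rm dy}(K_v)/4-C$. It remains to round such a weight $W$ to the list. Let $l\ge0$ be the least integer with $2^l\ge\|W\|_F^2$, and set $n_j=\lceil(J+1)d_jw_j^2/2^l\rceil$. The resulting $W^*\in\mathcal L$ satisfies $W^*\succeq W$ and $\|W^*\|_F^2\le4\|W\|_F^2+2$. So the objective at $W^*/4$ is at least one quarter of its value at $W$, minus $1/8$. ∎

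## Appendix B: Proof of Lemma 3.1 and the Linearization

We begin with a Gagliardo–Nirenberg inequality. The pointwise argument is of the kind used by Maz'ya and Shaposhnikova (1999).

**Lemma B.1.** If $\|g\|_{C^{1,1}}\le C$ on a fixed interval, then $\|\dot g^2\|_2\le C'\|g\|_2$.

*Proof.* Let $y=|\dot g(\tau)|$. On some subinterval of length $cy$ with endpoint $\tau$, $\dot g$ keeps its sign and has modulus at least $y/2$. The average of $|g|$ there is at least $cy^2/8$. So $\dot g^2$ is bounded by a multiple of the Hardy–Littlewood maximal function of $g$. The maximal operator is bounded on $L^2$. ∎

**Proof of Lemma 3.1.** Drop the subscripts, and let $P$ be the distribution function of $Y$. Write $\Delta=\hat Q-Q$, $q=\dot Q$ and $\hat q=\dot{\hat Q}$. The bias is
$$\beta=\Delta+\hat q\,(\tau-P(\hat Q)).$$
Assumption 2 gives $|\tau-P(\hat Q)|\le C_0|\Delta|$ and $p(\hat Q)=1/q+O(|\Delta|)$. Hence $|\beta|\le C|\Delta|$. The function $\beta$ is Lipschitz, and almost everywhere
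$$\dot\beta=\dot\Delta+\dot{\hat q}\,(\tau-P(\hat Q))+\hat q\,(1-p(\hat Q)\hat q)=\dot\Delta-\frac{\hat q\dot\Delta}{q}+O(|\Delta|)=-\frac{\dot\Delta^2}{q}+O(|\Delta|).$$
Lemma B.1 gives $\|\dot\beta\|_2\le C\|\Delta\|_2$. Finally, $\|\beta\|_{\mathbb H}\le C(\|\beta\|_2+\|\dot\beta\|_2)$. ∎

**Lemma B.2.** $\mathbb E\sum_{i,t}\|\hat Q_{it}-Q_{it}\|_2^2\le CN$.

*Proof.* Fix a block, a fold and a level $\tau$. The matrix $L^0=(Q_{it}(\tau))$ has rank at most $r$. Let $\delta_{it}$ indicate the entries outside the fold, and put
$$S(\Delta)=\sum_{i,t}\delta_{it}\{\rho_\tau(Y_{it}-L^0_{it}-\Delta_{it})-\rho_\tau(Y_{it}-L^0_{it})\}.$$
The density is bounded below near $L_{it}^0$, and feasible $\Delta$ have $|\Delta_{it}|\le2C_0$. Thus $\mathbb ES(\Delta)\ge c\|\Delta\|_F^2$, where the expectation includes the coins.

Set $\gamma=12(\sqrt N+\sqrt T)$, $A=8\sqrt{2r}$ and $x=C_2\sqrt N$. Let $\mathcal D$ be the set of feasible $\Delta$ with $\max(\|\Delta\|_F,\|\Delta\|_*/A)\le x$. Let $\Xi=\sup_{\mathcal D}(\mathbb ES-S)$. With random signs $\epsilon_{it}$, symmetrization, contraction and Gaussian comparison give
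$$\mathbb E\,\Xi\le2Ax\,\mathbb E\|(\epsilon_{it})\|\le\sqrt{2\pi}\,Ax(\sqrt N+\sqrt T)\le\gamma Ax/4.$$
Each summand of $S$ has range at most $2|\Delta_{it}|$. The functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26) therefore gives $\Pr(\Xi>\mathbb E\Xi+y)\le\exp(-y^2/(16x^2))$. So $\Xi\le\gamma Ax/2$ with probability at least $1-e^{-cN}$.

On this event, suppose $\hat L-L^0\notin\mathcal D$. By convexity, some $\Delta$ on the segment from zero to $\hat L-L^0$ has $\max(\|\Delta\|_F,\|\Delta\|_*/A)=x$ and an objective no larger than that of $L^0$. Splitting $\Delta$ along the row and column spaces of $L^0$ gives
$$\|L^0+\Delta\|_*-\|L^0\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F.$$
It follows that $c\|\Delta\|_F^2+\gamma\|\Delta\|_*\le\frac34\gamma Ax$. Hence $\|\Delta\|_*<Ax$, so $\|\Delta\|_F=x$ and $cx\le\gamma A$. This is false for large $C_2$. Since the entries are bounded, $\mathbb E\|\hat L-L^0\|_F^2\le CN$.

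Now interpolate $\dot Q_{it}$ linearly on the grid and integrate from $Q_{it}(\tau_0)$. The result is a feasible spline within $C/M$ of $Q_{it}$. By the definition of $\hat Q_{it}$ and Lipschitz continuity,
$$\|\hat Q_{it}-Q_{it}\|_2^2\le\frac CM\sum_m\{\hat L^a_{it}(\tau_m)-Q_{it}(\tau_m)\}^2+\frac C{M^2}.$$
Sum over $(i,t)$ and use $NT/M^2\le CN$. ∎

A *noise array* is a matrix $E$ with at most $T$ columns, whose column $t$ stacks vectors $e_{1t},\ldots,e_{Nt}\in\mathbb R^{M+1}$. The $e_{it}$ are independent and centered, with $\operatorname{Cov}(e_{it})\preceq C\,\mathrm{Id}$ and $|e_{it}|\le C\sqrt M$. Let $\boldsymbol\Lambda$ be the $N(M+1)\times r$ matrix stacking the $D\lambda_i'$. Then $A_W=\boldsymbol\Lambda'\bar W\boldsymbol\Lambda$ for $W\in\mathcal W$.

**Lemma B.3.** We have $\mathbf Z_b=\boldsymbol\Lambda F_b'+R_b$, where $R_b=B_b+E_b^1+E_b^2$ and $\mathbb E\|B_b\|_F^2\le CN$. Given the block's coins and its observations outside fold $a$, $E_b^a$ is a noise array. These objects are independent across blocks.

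*Proof.* For $(i,t)$ in fold $a$, condition as stated. Let the corresponding entry of $B_b$ be $D(\mathbb EZ_{it}-Q_{it})$, and that of $E_b^a$ be $D(Z_{it}-\mathbb EZ_{it})$. The entries of $E_b^a$ outside the fold are zero. The bound on $B_b$ follows from Lemmas 3.1 and B.2.

Next,
$$Z_{it}(\tau_m)-Z_{it}(\tau_{m-1})=-\dot{\hat Q}_{it}(\tau_m)1\{\hat Q_{it}(\tau_{m-1})<Y_{it}\le\hat Q_{it}(\tau_m)\}+O(1/M).$$
These $M$ events are disjoint, and each has probability at most $C/M$. So $DZ_{it}$ is a bounded vector plus a vector with at most one nonzero coordinate, of size $O(\sqrt M)$. The latter has a bounded diagonal second-moment matrix. ∎

## Appendix C: Proof of Theorem 3.1

We use the sharp matrix concentration inequality of Brailovskaya and van Handel (2024, Section 2.3), in the following form. Let $X$ be a sum of independent centered matrices, each of norm at most $R$, and let $d$ be the sum of its two dimensions. Put $\sigma^2=\max(\|\mathbb EXX'\|,\|\mathbb EX'X\|)$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-2de^{-x}$,
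$$\|X\|\le2\sigma+C\{\sqrt{\nu\sigma}(\log d)^{3/4}+\nu\sqrt x+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\}. \tag{C.1}$$

For a noise array, put $\|E\|_{\rm inj}=\sup_{|\theta|=1}\|(\theta'e_{it})_{i,t}\|$. Treating the rows of $W$ one at a time gives
$$\|\bar WE\|\le\|W\|_F\|E\|_{\rm inj}. \tag{C.2}$$

**Lemma C.1.** Let $E$ and $\tilde E$ be independent noise arrays.

(i) If $P$ is a fixed orthogonal projection of rank $O(N)$, then $\|PE\|\le C\sqrt N$ with probability at least $1-CN\exp(-N^{1/8})$.

(ii) $\mathbb E\|E\|_{\rm inj}\le C\sqrt N$.

(iii) $\mathbb E\sup\{|\tilde E'\bar WEz|:\|W\|_F\le1,\ \|z\|_\infty\le1\}\le CN^{3/2}$.

*Proof.* (i) Write $P=UU'$ with $U'U=\mathrm{Id}$. For $X=U'E$, we have $\sigma\le C\sqrt N$, $\nu\le C$ and $R\le CN^{1/4}$. Apply (C.1) with $x=N^{1/8}$.

(ii) Fix $\theta$. By (i), the median of $\|(\theta'e_{it})\|$ is at most $C\sqrt N$. This norm is a convex 1-Lipschitz function of independent variables bounded by $C\sqrt M$. By Talagrand's convex concentration inequality, it exceeds its median by $y$ with probability at most $2e^{-cy^2/M}$. Take a $1/2$-net of the sphere with at most $5^{M+1}$ points. This gives $\mathbb E\|E\|_{\rm inj}\le C(\sqrt N+M)$.

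(iii) By symmetrization, we may replace $e_{it}$ by $\epsilon_{it}e_{it}$ at the cost of a factor two. The quantity is the supremum of the trilinear form $u'\tilde E'\bar WEz$ over three unit balls. It is at most four times the maximum over $1/4$-nets of those balls, each in its own norm. The logarithm of the number of triples is at most $C(T+M^2)\le CN$.

Fix a triple and put $y=\bar W'\tilde Eu$, with blocks $y_i$. Given both arrays, $\sum_{i,t}\epsilon_{it}z_ty_i'e_{it}$ is sub-Gaussian with variance proxy at most
$$\sum_i\sum_t(y_i'e_{it})^2\le|y|^2\|E\|_{\rm inj}^2\le\|\tilde E\|_{\rm inj}^2\|E\|_{\rm inj}^2.$$
The sub-Gaussian maximal inequality and (ii) finish the proof. ∎

Call $z$ an *instrument* if $z=Vu$ for some $V\in\mathcal V$ and unit vector $u$. Then $|z|\le\sqrt T$. In the full version, also $\|z\|_\infty\le1$.

**Lemma C.2.** In either version there is a random variable $\xi\ge1$, with $\xi=O_p(1)$, such that for all $W\in\mathcal W$, all $y\in\mathbb R^r$ and all instruments $z$,
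$$|R_b'\bar W\boldsymbol\Lambda y|+|R_{-b}'\bar W\boldsymbol\Lambda y|\le\xi\sqrt T\,(y'A_Wy)^{1/2},\qquad|R_{-b}'\bar WR_bz|\le\xi T^{3/2}(1+\|W\|_F).$$

*Proof.* We apply Lemma C.1 conditionally, as Lemma B.3 permits.

The vectors $\bar W\boldsymbol\Lambda y$ lie in a fixed subspace of dimension at most $r(M+1)^2=O(N)$. Since $W^2\preceq W$, their squared norms are at most $y'A_Wy$. The first bound follows from Lemma C.1(i) and the bound $\|B_{b'}\|_F=O_p(\sqrt N)$ for each block $b'$.

For the second bound, fix $b'\ne b$ and expand $R_{b'}'\bar WR_b$ into three kinds of terms.

*Bias with bias.* The norm is at most $\|B_{b'}\|_F\|B_b\|_F=O_p(N)$.

*Bias with noise.* Let $B$ and $E$ come from different blocks, and condition on $B$. For each column $\beta$ of $B$, the vectors $\bar W\beta$ lie in a subspace of dimension at most $(M+1)^2$. By Lemma C.1(i) and a union bound, $|E'\bar W\beta|\le C\sqrt N|\beta|$ for all columns and all $W$, with probability tending to one. Hence $\sup_W\|E'\bar WB\|_F=O_p(N)$.

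*Noise with noise.* In the full version, use Lemma C.1(iii). In the spectral version, fix $W\in\mathcal L$ and condition on $\tilde E$. Let $P$ project onto the range of $\bar W\tilde E$. By (C.2),
$$\|\tilde E'\bar WE\|\le\|W\|_F\|\tilde E\|_{\rm inj}\|PE\|.$$
Lemma C.1(i)–(ii) and a union bound over $\mathcal L$ make this $O_p(N)\|W\|_F$, uniformly. The bound extends to scalar multiples of $W$. ∎

**Proof of Theorem 3.1.** Write $\|x\|_T=|x|/\sqrt T$. Given Lemma C.2, the argument is deterministic.

*Step 1: a large fitted vector is close to the factor space.* Fix $W\in\mathcal W$ and an instrument $z$. Put
$$x=\mathbf Z_{-b}'\bar W\mathbf Z_bz/T,\qquad y=F_b'z/T,\qquad a=(y'A_Wy)^{1/2},\qquad w=\|W\|_F.$$
Then $|y|\le C_0$ and $x=F_{-b}h+\varepsilon$, where
$$h=A_Wy+\boldsymbol\Lambda'\bar WR_bz/T,\qquad\varepsilon=R_{-b}'\bar W\boldsymbol\Lambda y+R_{-b}'\bar WR_bz/T.$$
Lemma C.2 gives
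$$\|\varepsilon\|_T\le\xi(a+1+w),\qquad a^2-\xi a\le y'h\le C_0|h|. \tag{C.3}$$
By Assumption 3, $|h|\le C(\|x\|_T+\|\varepsilon\|_T)$. Combining these inequalities,
$$a^2\le C(\|x\|_T+\xi^2+w^2),\qquad\|\varepsilon\|_T^2\le C\xi^2(\|x\|_T+\xi^2+w^2). \tag{C.4}$$

*Step 2: a lower bound on $\hat\kappa_k$.* Taking $W=0$ shows $\hat\kappa_k\ge0$. Now let $k\le r$ and $W\in\mathcal W$. Let $U$ contain the top $k$ eigenvectors of $A_W$, and set
$$V=C_0^{-2}F_b(F_b'F_b/T)^{-1}U.$$
Its rows have norm at most one, so $V\in\mathcal V$ in both versions. For $z=Vu$ we have $y=C_0^{-2}Uu$, so $a^2\ge C_0^{-4}\sigma_k(A_W)$. By (C.4), for some $c\le1$,
$$\hat\kappa_k\ge c\,\sigma_k(A_W)-2w^2-\xi^2.$$
Apply this to $c/2$ times the weight in Lemma A.1(ii). We obtain $\hat\kappa_k\ge c'\kappa_k-C\xi^2$. Hence, for every $k$,
$$1+\kappa_k\le C\xi^2(1+\hat\kappa_k). \tag{C.5}$$

*Step 3: an upper bound on $\hat\kappa_k$.* Fix $(W,V)$ and write $\sigma=\sigma_k(A_W)$. For $z=Vu$, the vector $h$ is linear in $u\in\mathbb R^k$. Choose a unit $u$ for which $h$ is orthogonal to the top $\min(k-1,r)$ eigenvectors of $A_W$. Then
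$$|h|^2=h'A_Wy+h'\boldsymbol\Lambda'\bar WR_bz/T\le(C_0\sigma+\xi\sqrt\sigma)|h|.$$
With (C.3), this gives $|h|+a^2\le C(\sigma+\xi^2)$. Therefore
$$\frac{\sigma_k(X(W,V))}{\sqrt T}-w^2\le\|x\|_T-w^2\le C\xi^2+C\sigma-\frac{w^2}2.$$
If $k>r$, then $\sigma=0$. Otherwise, by (A.1), every unit $v$ in the span of the top $k$ eigenvectors of $A_W$ satisfies
$$C\sigma-w^2/2\le\tfrac12\{\operatorname{tr}(W\cdot2CK_v)-w^2\}\le C'\kappa(K_v).$$
So $\hat\kappa_k\le C(\kappa_k+\xi^2)$. With (C.5), this proves (i).

*Step 4: the error.* Let $(\hat W,\hat V)$ attain (3.1), and suppose $\hat\kappa_k\ge1$. For every unit $u$, the vector $x=X(\hat W,\hat V)u$ has $\|x\|_T\ge\hat\kappa_k+\|\hat W\|_F^2$. By (C.4),
$$\|\varepsilon\|_T^2/\|x\|_T^2\le C\xi^4/(1+\hat\kappa_k).$$
This bounds the squared norm in (ii). The same bound is trivial when $\hat\kappa_k<1$. Now (C.5) gives (ii).

*Step 5: joining the blocks.* Let $k=r$, and let $\zeta$ be the larger of the norms in (ii) for $b=1,3$. In operator norm, $\hat F^{(b)}=F_{-b}H_b+O(\zeta\sqrt T)$ for some matrices $H_b$. Suppose $\zeta$ is below a small constant. By Assumption 3, $H_b$ and $H_b^{-1}$ are bounded, and the $\mathcal T_2$ rows of $\hat F^{(1)}$ have smallest singular value at least $c\sqrt T$. Hence $\hat H=H_1^{-1}H_3+O(\zeta)$ and $\hat F=FH_3+O(\zeta\sqrt T)$. So $\ell\le C\zeta^2$. For larger $\zeta$, this inequality holds because $\ell\le C_0^2$. Part (iii) follows.

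For the spectral version, use the dyadic parts of (A.1) and Lemma A.1 in Steps 2 and 3. ∎

## Appendix D: Proof of Theorem 4.1 and Lemma 4.1

By Assumption 2, the base quantile functions $Q^0_{it}$ satisfy bounds of the form (2.1) on a fixed interval $\mathcal U^+$ containing $\mathcal U$ in its interior. Extend each function $g$ on $\mathcal U$ by setting $g(\underline\tau-u)=3g(\underline\tau+u)-2g(\underline\tau+2u)$ for small $u>0$, and similarly at $\bar\tau$. Multiply by a fixed smooth cutoff that equals one on $\mathcal U$ and has support inside $\mathcal U^+$. This extension is linear and bounded in $L^2$, $H^1$ and $C^{1,1}$. We keep the symbol $g$ for it.

Fix $(i,t)$, and let $p_g$ be the density with quantile function $Q^0_{it}+g$. Choose $c_0$ so small that $|\dot g|\le\dot Q^0_{it}/2$ on $\mathcal U^+$ whenever $\|g\|_{C^{1,1}}\le2c_0$. The corresponding densities satisfy Assumption 2 with a larger constant. They coincide outside $\mathcal Y=Q_{it}^0(\mathcal U^+)$ and are bounded above and below on $\mathcal Y$.

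**Lemma D.1.** (i) If $\|g_1\|_{C^{1,1}},\|g_2\|_{C^{1,1}}\le2c_0$, then $\|p_{g_1}-p_{g_2}\|_2\le C\|g_1-g_2\|_{\mathbb H}$.

(ii) There is a linear map $\mathcal A$, with $\|\mathcal Ag\|_2\le C\|g\|_{\mathbb H}$, such that for $\|g\|_{C^{1,1}}\le c_0$, $|x|\le1$ and $0<\delta\le1$,
$$\|p_{(x+\delta)g}-p_{(x-\delta)g}-\delta\mathcal Ag\|_2\le C\delta\|g\|_2.$$

*Proof.* Let $u_1,u_2$ be the ranks of $y\in\mathcal Y$ under $p_{g_1},p_{g_2}$. Then $|u_1-u_2|\le C|(g_1-g_2)(u_1)|$. Also $1/p_{g_j}(y)=(\dot Q^0_{it}+\dot g_j)(u_j)$, and these derivatives are Lipschitz. Hence
$$p_{g_1}(y)-p_{g_2}(y)=-p_{g_1}(y)p_{g_2}(y)\{(\dot g_1-\dot g_2)(u_1)+O(|(g_1-g_2)(u_1)|)\}. \tag{D.1}$$
A change of variables gives (i).

For (ii), let $u$ be the rank of $y$ under $p_0$. Its ranks under $p_{(x\pm\delta)g}$ are $u+O(|g(u)|)$. By (D.1), $p_{(x\pm\delta)g}(y)=p_0(y)+O(|\dot g(u)|+|g(u)|)$. Applying (D.1) to the pair $(x\pm\delta)g$ now gives
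$$p_{(x+\delta)g}(y)-p_{(x-\delta)g}(y)=-2\delta p_0(y)^2\dot g(u)+\delta\,O(\dot g(u)^2+|g(u)|).$$
The first term defines $\mathcal A$. Lemma B.1 bounds the second. ∎

**Proof of Theorem 4.1.**

*Step 1: the prior.* Choose $x^0\in\{-1,1\}^T$ whose inner products with the base factors are $O(\sqrt T)$ on each block. Random signs show that such a vector exists. With independent signs $\omega_t$ and $\epsilon_{il}$, put
$$x_t=x_t^0+\delta\omega_t,\qquad\tilde g_i=N^{-1/2}\sum_l\epsilon_{il}\phi_l,\qquad g_i=\tilde g_i\,1\{\|\tilde g_i\|_{C^{1,1}}\le c_0\}.$$
Give $Y_{it}$ the quantile function $Q_{it}^0+x_tg_i$. For $\delta$ below a small constant and large $N$, Assumptions 1–3 hold with some $C_1$.

*Step 2: the prior gives $\mathcal P(K)$ mass $1-o(1)$.* With probability at least $1-1/N$, no $g_i$ is truncated. Since $n\le\sqrt N$, the matrix $(N^{-1}\sum_i\epsilon_{il}\epsilon_{il'})_{l,l'}$ is within $o_p(1)$ of the identity in operator norm. Thus $\frac12K\preceq K^{\rm new}\preceq2K$ with probability tending to one.

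Let $K_u^0$ be the base operators, and fix a nonrandom $W\succeq0$. The cross term $\sum_i\langle\lambda_i^{0\prime}u,W\tilde g_i\rangle$ has second moment at most $\operatorname{tr}(WK_u^0)\operatorname{tr}(WK)/N$. Apply this to a basis that diagonalizes the quadratic form $u\mapsto\operatorname{tr}(WK_u^0)$. With probability tending to one, for all $v=(u,v_r)$,
$$\operatorname{tr}(WK_v)\ge\tfrac14\{\operatorname{tr}(WK_u^0)+v_r^2\operatorname{tr}(WK)\}. \tag{D.2}$$
A unit $v$ has $|u|^2\ge1/2$ or $v_r^2\ge1/2$. In the first case, use the weight from Lemma A.1(i) for the base model, with $k=r-1$. In the second, use the weight attaining (A.1) for $K$. Either way, (A.1) gives $\kappa(8K_v)\ge c\min\{\kappa^0,\kappa(K)\}$. This is the required bound on $\kappa_r$.

*Step 3: the information about $\omega$.* Write MI for mutual information. Let $\mathcal G_{it}$ be generated by $(\omega_s,Y_{is})_{s\ne t}$. The $\omega_t$ are independent, and the rows of $Y$ are independent given $\omega$. Also $\omega_t$ is independent of $(g_i,\mathcal G_{it})$. Therefore
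$$\mathrm{MI}(\omega;Y)\le\sum_t\mathrm{MI}(\omega_t;Y\mid\omega_{-t})\le\sum_{i,t}\mathrm{MI}(\omega_t;Y_{it}\mid\mathcal G_{it}).$$
Given $\mathcal G_{it}$ and $\omega_t=\pm1$, $Y_{it}$ has density $\mathbb E[p_{(x_t^0\pm\delta)g_i}\mid\mathcal G_{it}]$. Bound the Kullback–Leibler divergence by the chi-square divergence and apply Lemma D.1(ii). This gives
$$\mathrm{MI}(\omega_t;Y_{it}\mid\mathcal G_{it})\le C\delta^2\big\{\mathbb E\|\mathbb E[g_i\mid\mathcal G_{it}]\|_{\mathbb H}^2+\mathbb E\|g_i\|_2^2\big\}. \tag{D.3}$$

For the second term, note that $\sum_l\phi_l(\tau)^2=\langle k_\tau,Kk_\tau\rangle\le2\mu_1\le2(1+\kappa(K))$. Hence $\mathbb E\|g_i\|_2^2\le2(1+\kappa(K))/N$.

For the first term, $\|\tilde g_i\|_{\mathbb H}^2=\operatorname{tr}K/N$ for every choice of signs, and admissibility makes this at most $C$. Orthogonality of the $\phi_l$ then gives
$$\mathbb E\|\mathbb E[g_i\mid\mathcal G_{it}]\|_{\mathbb H}^2\le\frac2N\sum_l\mu_l\,\mathbb E\big(\mathbb E[\epsilon_{il}\mid\mathcal G_{it}]^2\big)+\frac C{N^2}.$$
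Revealing the other signs of row $i$ can only increase the second moment in the sum. Given those signs and $\omega_{-t}$, the two values of $\epsilon_{il}$ define product laws $P_\pm$ for $(Y_{is})_{s\ne t}$. The conditional second moment is
$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int(\sqrt{dP_+}-\sqrt{dP_-})^2.$$
Except with probability at most $2N^{-2}$, neither loading is truncated, and the two differ by $2\phi_l/\sqrt N$. Squared Hellinger distance is subadditive over dates, so Lemma D.1(i) bounds the right side by $CT\mu_l/N$. Thus
$$\mathbb E\big(\mathbb E[\epsilon_{il}\mid\mathcal G_{it}]^2\big)\le C\min(1,\mu_l)+2N^{-2}.$$
Substituting into (D.3) and summing,
$$\mathrm{MI}(\omega;Y)\le CT\delta^2(1+\kappa(K)).$$

*Step 4: Fano's inequality.* Suppose $\ell(\hat F,F)<\delta^2/4$. Then for some $h\in\mathbb R^r$, the signs of $\hat Fh-x^0$ agree with $\omega$ on more than $3T/4$ dates. By Sauer's lemma, at most $(T+1)^r$ sign patterns arise as $h$ varies. If $\omega$ and $Y$ were independent, Hoeffding's inequality would bound the probability of such agreement by $(T+1)^re^{-T/8}$. The data-processing inequality therefore gives
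$$\Pr\big(\ell(\hat F,F)<\delta^2/4\big)\le\frac{CT\delta^2(1+\kappa(K))+\log2}{T/8-r\log(T+1)}.$$
Take $\delta^2=4c_\eta/(1+\kappa(K))$, with $c_\eta$ small enough to make this at most $\eta/2$ for large $N$. Step 2 completes the proof. ∎

**Proof of Lemma 4.1.** Apply (A.2) with $j_0=J-1$. Since $\dim\mathbb H_{J-1}\le\sqrt N$, the discarded eigenvalues sum to $O(1)$. This proves the claim about $\kappa$.

For a unit $u\in\mathbb R^N$, the function $G_u=N^{-1/2}\sum_iu_ig_i$ is bounded in $C^s$. It satisfies $\|G_u\|_\infty^2\le2\mu_1/N\le4N^{-\varepsilon}$. Interpolation between Hölder norms gives $\|G_u\|_{C^{1,1}}\le CN^{-\varepsilon'}$ for some $\varepsilon'>0$.

By the singular value decomposition, $N^{-1/2}\phi_l=G_{u_l}$ for orthonormal vectors $u_l$. Hence $N^{-1}\sum_l\phi_l^{(j)}(\tau)^2\le CN^{-2\varepsilon'}$ for $j=0,1,2$. By Hoeffding's inequality, at any fixed $\tau$, each such derivative of the random sum exceeds $c_0/2$ in modulus with probability at most $2\exp(-cN^{2\varepsilon'})$. The random sum has $C^s$ norm at most $C\sqrt n$. A union bound over a grid of polynomial size proves admissibility. ∎

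## Appendix E: Proof of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** For the upper bound, fix a unit $v$ and write $g_i=\lambda_i'v$. Let $L$ be a large fixed power of two. Let $n$ be the least power of two with $n\ge L(N/I)^{1/(2s-2)}$. Taylor expansion on $n$ equal cells gives piecewise polynomials $\pi_i$ of degree less than $s$ with
$$\sum_i\|\dot g_i-\pi_i\|_2^2\le CNn^{2-2s}\le CI/L^2.$$
For $s=2$ this uses only the $C^{1,1}$ bound. By equivalence of norms on polynomials of bounded degree, $\pi_i$ is within $C\|\pi_i\|_2/L$ of a step function on $Ln$ cells.

Let $\Pi$ project onto the functions that are linear on those $Ln$ cells. For large $L$, the two approximations give $\operatorname{tr}(\Pi K_v)\ge\frac12\operatorname{tr}K_v\ge I/2$. By (A.1),
$$\kappa^{\rm dy}(K_v)\ge\max_{0\le w\le1}\{wI/2-w^2(Ln+1)\}\ge c\min(I,I^2/n).$$
Theorem 3.1 gives the stated rate.

For the lower bound, take the base model $Y_{it}=\Phi^{-1}(U_{it})$. Let $n=\lfloor c'(N/I)^{1/(2s-2)}\rfloor$, which is at least one when $I\le cN$. With the bumps of Example 2.1, put $\phi_l=C_3\sqrt I\,n^{-1}\varphi_l$, where $C_3$ makes $\operatorname{tr}K=4I$. Every signed sum $\tilde g_i$ has $C^s$ norm at most $C\sqrt{I/N}\,n^{s-1}$. So $K$ is admissible for small $c'$.

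Its $n$ eigenvalues equal $4I/n$, so $\kappa(K)\asymp\min(I,I^2/n)$. By (D.2) with $W=\mathrm{Id}$, the prior of Appendix D gives $\mathcal H(s,I)$ mass $1-o(1)$. Steps 3 and 4 of that proof give the lower bound. ∎

**Proof of Theorem 5.2.** Use the last construction with $s=2$ and $I=N^\alpha$, so that $n\asymp N^{(1-\alpha)/2}$. Under $\mathbb P_1$, draw independent signs $\epsilon_i,\omega_t,\eta_l$, and use model (1.1) with
$$x_t=\omega_t,\qquad g_i=N^{-1/2}\epsilon_i\sum_l\eta_l\phi_l.$$
The added factor has a single eigenvalue $4I$. Step 2 of Appendix D, applied given $\eta$, shows that $\kappa_2\asymp I$ with probability tending to one. Assumption 3 also holds with probability tending to one.

Let $p_\pm$ be the densities for the perturbations $\pm N^{-1/2}\sum_l\phi_l$. Under $\mathbb P_0$, let the observations be i.i.d. with density $(p_++p_-)/2$. This is a one-factor model satisfying Assumptions 1–3, which proves (i).

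All these quantile functions map cell $l$ onto the same interval. Let $\chi_l$ equal $(p_+-p_-)/(p_++p_-)$ on that interval and zero elsewhere. Under $\mathbb P_0$, the $\chi_l$ are centered and orthogonal. Lemma D.1(i) gives $w_l:=\mathbb E_0\chi_l^2\le CI/(nN)$. The likelihood ratio is
$$\mathbb E_{\epsilon,\omega,\eta}\prod_{i,t}\Big\{1+\epsilon_i\omega_t\sum_l\eta_l\chi_l(Y_{it})\Big\}.$$
Its projection $L^*$ onto statistics of degree $d_N$ keeps the terms involving at most $d_N$ observations.

The remaining calculation follows that for tensor PCA in Kunisky, Wein and Bandeira (2022). Compute $\mathbb E_0(L^*)^2$ using two independent copies of the signs, whose products are again independent signs. With $\Omega=\sum_lw_l\eta_l$, and $A$ ranging over sets of index pairs,
$$\operatorname{Var}_0L^*=\sum_{d=1}^{d_N}\sum_{|A|=d}\mathbb E\prod_{(i,t)\in A}(\epsilon_i\omega_t\Omega)\le\sum_{d=1}^{d_N}\frac1{d!}\,\mathbb E\Big(\sum_i\epsilon_i\Big)^d\,\mathbb E\Big(\sum_t\omega_t\Big)^d\,\mathbb E\,\Omega^d.$$
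The inequality holds because every monomial in the signs has nonnegative expectation. By Khintchine's inequality and $d!\ge(d/e)^d$, the $d$-th term is at most $(CdI^2/n)^{d/2}$. The sum tends to zero because $d_NI^2/n\to0$. Finally, $\mathbb E_1S-\mathbb E_0S=\operatorname{Cov}_0(L^*,S)$, and the Cauchy–Schwarz inequality gives (ii). ∎
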